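# On the Loss between Key Indistinguishability and Adaptive Strong Key Indistinguishability for Hierarchical Key Assignment Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical key assignment scheme gives each class of a hierarchy an encryption key, together with private information that determines the keys below it. Cafaro, Civino and Masucci proved that perfect key indistinguishability (KI-security) implies perfect strong key indistinguishability (SKI-security). We extend their theorem to schemes with any KI-advantage $\varepsilon$, and to unbounded adversaries that adaptively choose their corruptions, the keys they see, and a single target.

For a hierarchy with $n\ge2$ classes, let $\lambda$ be the least factor such that, for all $\varepsilon$, every $\varepsilon$-KI-secure scheme is adaptively $\lambda\varepsilon$-SKI-secure. We prove that for every hierarchy $\lambda$ lies between $\Omega(\tau/\log^2 n)$ and $O(\tau\log n)$. Here $\tau$ is the weight of a minimum spanning tree, in Hamming distance, on the empty set and the sets of classes entitled to each key. The loss is $\Theta(n)$ for forests and for hierarchies of bounded width. For fixed order dimension $d\ge2$ it is $O(n^{2-1/d})$, and this order is attained. Earlier arguments give $O(n^2)$ even for a chain. Finally, we exhibit hierarchies and schemes with KI-advantage $O(\log n/n^2)$ and adaptive SKI-advantage at least $1/6$.

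## 1 Introduction

Organizations often arrange their users in a partially ordered set of *security classes*, where each class may read the data of the classes below it. Akl and Taylor [1] showed how to enforce such a policy by a *hierarchical key assignment scheme*. A trusted authority gives every class an encryption key and some private information, from which the class can derive the keys it is entitled to.

Atallah et al. [3] formalized *key indistinguishability* (KI-security): a key must look random to the coalition of all classes not entitled to it. Freire, Paterson and Poettering [11] introduced *strong key indistinguishability* (SKI-security), in which the adversary also learns the encryption keys of the classes above its target. This models keys that leak through use.

Cafaro, Civino and Masucci [6] proved that the two notions coincide when secrecy is perfect. Castiglione, De Santis and Masucci [7] then proved the equivalence in the computational setting. Their hybrid argument runs over the classes above a fixed target, and it applies equally to statistical security. An adversary that chooses its target adaptively is handled by guessing the target, as in Ateniese et al. [4].

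Each of these two steps can cost a factor proportional to the number $n$ of classes. The best bound we know how to extract from them is proportional to the number of comparable pairs of classes, which is quadratic already for a chain. Such factors affect concrete security: Crampton et al. [9] prove SKI-security of their scheme directly, partly to avoid the cost of the generic implication. To our knowledge, it was not known how much loss is necessary.

In this paper we answer that question for every hierarchy, up to logarithmic factors. We consider perfectly correct schemes and unbounded adversaries that test one key. Let $\lambda(\mathcal G)$ be the least factor that converts the static KI-advantage of every scheme for a hierarchy $\mathcal G$ into a bound on its adaptive SKI-advantage. Our main result is that, for $n\ge2$,

$$\frac{\tau(\mathcal G)}{192\ln^2(n+1)}\ \le\ \lambda(\mathcal G)\ \le\ 4\lceil\log_2(n+1)\rceil\,\tau(\mathcal G),$$

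where $\tau(\mathcal G)$ is the spanning tree weight of Definition 3.2. The case of zero advantage gives the theorem of [6]. For several families we obtain sharper bounds.

| Hierarchy | Loss from [4], [7] | Optimal loss $\lambda$ |
|---|---|---|
| Chains, forests, bounded width | $O(n^2)$ | $\Theta(n)$ |
| Fixed dimension $d\ge2$, worst case | $O(n^2)$ | $\Theta(n^{2-1/d})$ |
| Arbitrary, worst case | $O(n^2)$ | $\Omega(n^2/\log n)$ |

The upper bounds come from a reduction that shares hybrids among all possible targets, and they also hold in the computational setting. The lower bounds come from actual schemes. In the general construction the advantages may be very small, so for the last row we give a separate scheme that is broken with constant advantage.

Our hybrids replace keys from the top down, following the use of topological orders in [6], [7]. Jafargholi et al. [12] developed the principle that a reduction need not guess all of an adversary's choices, and Kamath et al. [13] proved lower bounds for black-box reductions in other games on graphs. Hamming spanning trees were used to share work in matrix multiplication by Björklund and Lingas [5]. Their connection with the traces of a set system goes back to Chazelle and Welzl [8]; see also [2].

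Section 2 gives the definitions. Section 3 proves the main result and its consequences. Section 4 presents the attack with constant advantage, and Section 5 concludes.

## 2 Hierarchical Key Assignment Schemes

Let $(V,\preceq)$ be a partially ordered set of $n\ge2$ classes, where $u\preceq v$ means that $v$ may read the data of $u$. Its Hasse diagram $\mathcal G$ is the *access graph*. Following [6], put

$$A_v=\{u:u\preceq v\},\qquad C_u=\{v:u\prec v\},\qquad F_u=\{v:u\not\preceq v\}.$$

We also write $\bar C_u=C_u\cup\{u\}=V\setminus F_u$ for the set of classes entitled to the key of $u$. A set $W\subseteq V$ is an *upper set* if $\bar C_u\subseteq W$ for every $u\in W$. Note that $u\preceq v$ implies $F_u\subseteq F_v$.

All random variables take finitely many values. We write $\mathbf S_X=(\mathbf S_v)_{v\in X}$, and similarly for other tuples. Statistical distance is denoted by $\Delta$; the facts we need about it are in the Appendix.

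**Definition 2.1.** A *hierarchical key assignment scheme* for $\mathcal G$ is a family $\Sigma=\{(\mathbf K_u,\mathbf S_u)\}_{u\in V}$ of jointly distributed keys and pieces of private information that meets the following requirement.

**Correctness Requirement:** for every $u\in A_v$, the key $\mathbf K_u$ is a function of $\mathbf S_v$.

Security compares $\mathbf K_u$ with a *dummy key* $\mathbf R_u$. The dummy keys are independent of each other and of the scheme. One may take $\mathbf R_u$ to have the law of $\mathbf K_u$, which matches [6], or to be uniform on the key space, as is usual in the computational setting. All our results hold under either convention. The upper bounds do not use the law of $\mathbf R_u$, and every key in our constructions is uniform.

**Definition 2.2.** The *KI-advantage* of $\Sigma$ is $\varepsilon(\Sigma)=\max_v\varepsilon_v$, where

$$\varepsilon_v=\Delta\big((\mathbf K_v,\mathbf S_{F_v}),(\mathbf R_v,\mathbf S_{F_v})\big).$$

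The scheme is *$\varepsilon$-KI-secure* if $\varepsilon(\Sigma)\le\varepsilon$.

An *adaptive adversary* makes the following queries, in any order and without repetition, and then outputs a bit.

- $\mathsf{Corrupt}(v)$ returns $\mathbf S_v$.
- $\mathsf{Reveal}(v)$ returns $\mathbf K_v$.
- $\mathsf{Test}(u)$ returns $\mathbf K_u$ in the *real* experiment and $\mathbf R_u$ in the *ideal* experiment.

There is at most one test. If $u$ is tested, then at no time may the adversary reveal $u$ or corrupt a class of $\bar C_u$. We assume that it obeys these rules on every sequence of answers, even one that the scheme cannot produce. This loses no generality, since it can halt instead of making a forbidden query.

**Definition 2.3.** The *advantage* of an adversary is the absolute difference between its probabilities of outputting 1 in the two experiments. The *adaptive SKI-advantage* $\delta(\Sigma)$ is the largest advantage of any adaptive adversary. The scheme is *adaptively $\delta$-SKI-secure* if $\delta(\Sigma)\le\delta$.

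**Definition 2.4.** The *loss* $\lambda(\mathcal G)$ is the least $\lambda$ such that $\delta(\Sigma)\le\lambda\,\varepsilon(\Sigma)$ for every scheme $\Sigma$ for $\mathcal G$.

**Remark 2.1.** Suppose that $\mathbf R_u$ has the law of $\mathbf K_u$. Then $\varepsilon(\Sigma)=0$ is KI-security in the sense of [6]. Also, $\delta(\Sigma)=0$ makes $\mathbf K_u$ independent of $(\mathbf S_{F_u},\mathbf K_{C_u})$, which is SKI-security in the sense of [6]. Any finite bound on $\lambda(\mathcal G)$ therefore contains their theorem.

## 3 Quantitative Equivalence of SKI-security and KI-security

An adversary may corrupt $F_u$ and test $u$, so $\varepsilon(\Sigma)\le\delta(\Sigma)$. For the converse we arrange the hybrid experiments in a tree.

**Definition 3.1.** A *hybrid tree* for $\mathcal G$ is a rooted tree whose nodes carry upper sets, with repetitions allowed, such that:

1. the root carries $\emptyset$;
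2. each edge $e$ leads from a set $W$ to a set $W\cup\{v(e)\}$, where $v(e)\notin W$;
3. for each $u\in V$, some node carries $\bar C_u$.

Let $a(\mathcal G)$ be the least number of edges in a hybrid tree.

**Example 3.1.** Two upper sets $W\subseteq W'$ can be joined by a path of $|W'\setminus W|$ such edges, by repeatedly adding a maximal missing element of $W'$. Joining $\emptyset$ separately to every $\bar C_u$ gives

$$a(\mathcal G)\le\sum_u|\bar C_u|\le n(n+1)/2.$$

This tree corresponds to a separate hybrid argument for each target.

The next theorem shows that an edge is paid for only once, however many targets use it.

**Theorem 3.1.** *For every scheme $\Sigma$ for $\mathcal G$ and every hybrid tree,*

$$\delta(\Sigma)\le2\sum_e\varepsilon_{v(e)},$$

*where $e$ ranges over the edges of the tree. In particular, $\lambda(\mathcal G)\le2a(\mathcal G)$.*

*Proof.* By fixing its coins, we may assume that the adversary is deterministic. For arbitrary tuples $s=(s_v)$ and $k=(k_v)$, consider the run in which corruptions are answered from $s$, while reveals and the test are answered from $k$. Let $t_u(s,k)$ be the indicator that this run tests $u$. Let $\varphi_u(s,k)$ be the indicator that it tests $u$ and outputs 1.

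A run that tests $u$ never reads $s_{\bar C_u}$, so both functions depend on $s$ only through $s_{F_u}$. Such a run does not read $k_u$ before the test, so $t_u$ does not depend on $k_u$. Define

$$\theta_u(s,k)=\varphi_u(s,k)-\mathbb E\,\varphi_u\big(s,(k_{V\setminus\{u\}},\mathbf R_u)\big).$$

Both terms lie in $[0,t_u(s,k)]$, and a run has at most one target. Hence

$$\sum_u|\theta_u(s,k)|\le\sum_ut_u(s,k)\le1\quad\text{for all }s,k.\tag{1}$$

Let $\mathbf K^W$ be the tuple of keys with $\mathbf K_w$ replaced by $\mathbf R_w$ for each $w\in W$. A tested key is never revealed. Thus the ideal experiment tests $u$ and outputs 1 exactly when $\varphi_u(\mathbf S,\mathbf K^{\{u\}})=1$. Runs without a test are the same in both experiments. The advantage is therefore

$$\Big|\sum_u\mathbb E\,\theta_u(\mathbf S,\mathbf K)\Big|.$$

Moreover, $\mathbb E\,\theta_u(\mathbf S,\mathbf K^W)=0$ whenever $u\in W$.

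For each $u$, choose a node carrying $\bar C_u$. Let $U_e$ be the set of classes whose chosen node is reached from the root through $e$, and put $\Theta_e=\sum_{u\in U_e}\theta_u$. Let $W_e$ be the set from which $e$ leads. Telescoping along each path and collecting the terms by edge gives

$$\sum_u\mathbb E\,\theta_u(\mathbf S,\mathbf K)=\sum_e\Big(\mathbb E\,\Theta_e(\mathbf S,\mathbf K^{W_e})-\mathbb E\,\Theta_e(\mathbf S,\mathbf K^{W_e\cup\{v(e)\}})\Big).\tag{2}$$

Fix $e$, and write $W=W_e$ and $v=v(e)$. Every $u\in U_e$ has $v\in\bar C_u$, and so $F_u\subseteq F_v$. Thus $\Theta_e$ is a function of $(s_{F_v},k)$. By (1), it takes values in $[-1,1]$.

Since $W\cup\{v\}$ is an upper set, every class outside it belongs to $F_v$. By correctness, the keys of these classes are functions of $\mathbf S_{F_v}$. Given a pair $(y,\mathbf S_{F_v})$, form a tuple of keys by computing these keys, sampling dummy keys on $W$, and placing $y$ at $v$. Jointly with $\mathbf S_{F_v}$, this tuple is distributed as $\mathbf K^W$ when $y=\mathbf K_v$, and as $\mathbf K^{W\cup\{v\}}$ when $y=\mathbf R_v$. By Lemma A.1, the term of $e$ in (2) has absolute value at most $2\varepsilon_v$. ∎

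**Remark 3.1.** Given the tree, the proof is an efficient reduction. For an edge $e$, form the tuple of keys as above, choose a random bit $\beta$, and run the adversary once. Answer its test from the tuple if $\beta=1$, and with a new dummy key if $\beta=0$. If the target lies in $U_e$, output 1 exactly when the adversary outputs $\beta$. In all other cases, including an attempt to corrupt a class outside $F_{v(e)}$, output a random bit.

The output is 1 with probability $(1+\mathbb E\,\Theta_e)/2$. By (2), some edge gives a static KI-adversary whose advantage is at least the original advantage divided by twice the number of edges. Any public information is simply passed to the adversary. Hence our upper bounds also hold computationally, provided keys can be derived and dummy keys sampled efficiently.

We now relate hybrid trees to a quantity computable in polynomial time.

**Definition 3.2.** Consider the complete graph on the $n+1$ sets $\emptyset$ and $\bar C_u$, $u\in V$, in which the edge between $X$ and $Y$ has length $|X\triangle Y|$. Let $\tau(\mathcal G)$ be the weight of its minimum spanning tree.

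**Lemma 3.1.** $a(\mathcal G)\le2\lceil\log_2(n+1)\rceil\,\tau(\mathcal G)$.

*Proof.* A depth-first traversal of a minimum spanning tree lists the sets as $X_0=\emptyset,X_1,\dots,X_n$, with $\sum_i|X_i\triangle X_{i+1}|\le2\tau(\mathcal G)$. We use the standard halving device to avoid deletions along this list.

Split $\{0,\dots,n\}$ recursively into intervals of nearly equal size, and give each interval $I$ the upper set $W_I=\bigcap_{i\in I}X_i$. The root receives $\emptyset$ and the leaves receive the $X_i$. Joining each interval to its two halves as in Example 3.1 gives a hybrid tree.

If $I$ has halves $I'$ and $I''$, then $W_{I'}\setminus W_I$ and $W_{I''}\setminus W_I$ are disjoint. Each of their elements belongs to some but not all of the $X_i$ with $i\in I$. It therefore belongs to $X_i\triangle X_{i+1}$ for some $i,i+1\in I$. So each of the $\lceil\log_2(n+1)\rceil$ levels contributes at most $2\tau(\mathcal G)$ edges. ∎

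We turn to lower bounds. All our schemes use the following construction, which makes a sign $\mathbf b_u$ available to the coalition $F_v$ only when $u\preceq v$.

**Lemma 3.2.** *Let $z$ be a minimal class. Let a variable $\mathbf J$, keys $(\mathbf K_v)_{v\in V}$ and signs $\mathbf b_u\in\{\pm1\}$, $u\ne z$, be jointly distributed. Put*

$$\mathbf Y_v=(\mathbf J,\mathbf K_{F_v},\mathbf b_{A_v\setminus\{z\}}).$$

*There is a scheme with these keys in which $\mathbf S_z$ determines $\mathbf J$, the tuple $\mathbf S_{F_u}$ determines $\mathbf b_u$ for each $u\ne z$, and*

$$\varepsilon_v\le\Delta\big((\mathbf K_v,\mathbf Y_v),(\mathbf R_v,\mathbf Y_v)\big)\quad\text{for all }v.$$

*Proof.* For $u\ne z$ the set $F_u$ contains $z$, so it is nonempty. Give its members one sign each, chosen uniformly subject to their product being $\mathbf b_u$. Use independent coins for different $u$. Let $\mathbf S_w$ consist of $\mathbf J$, the keys $\mathbf K_{A_w}$, and the shares given to $w$. Correctness and the first two claims follow.

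The keys held by $F_v$ are exactly $\mathbf K_{F_v}$. If $u\not\preceq v$, then $v\in F_u\setminus F_v$, so $F_v$ misses a share of $\mathbf b_u$. The shares of $\mathbf b_u$ that it does hold are then uniform and independent, even given $(\mathbf J,\mathbf K,\mathbf b)$. Hence $\mathbf S_{F_v}$ can be sampled from $\mathbf Y_v$ with fresh coins, preserving its joint law with $\mathbf K_v$. Lemma A.1 gives the bound. ∎

When we apply this lemma, unspecified signs equal $+1$. Since $z$ is minimal, corrupting it excludes no target other than $z$.

**Lemma 3.3.** $\lambda(\mathcal G)\ge n-1$.

*Proof.* Let the keys be independent uniform bits, and choose $\mathbf I$ independently and uniformly in $V\setminus\{z\}$. Apply Lemma 3.2 with $\mathbf J=(\mathbf I,\mathbf K_{\mathbf I})$. Given $\mathbf I$, the distance in that lemma is $1/2$ if $\mathbf I=v$, and 0 otherwise. By Lemma A.2, $\varepsilon(\Sigma)\le1/(2(n-1))$. An adversary that corrupts $z$, tests $\mathbf I$ and compares the answer with $\mathbf K_{\mathbf I}$ has advantage $1/2$. ∎

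For $T\subseteq V$, let $\pi(T)$ be the number of distinct nonempty sets of the form $T\cap\bar C_u$. We call these sets the *traces* on $T$. The next theorem uses one leak, confined to the classes of $T$, to mount a separate attack for each trace.

**Theorem 3.2.** *If $T_1,\dots,T_B\subseteq V$ are pairwise disjoint, then*

$$\lambda(\mathcal G)\ge\frac1{12}\sum_{i=1}^B\pi(T_i).$$

*Proof.* We may assume that the $T_i$ are nonempty, so $B\le n$. Fix a minimal class $z$. For each trace on $T_i$, choose one class $u$ that gives it. Discard the chosen classes lying in $T_i\cup\{z\}$, and call the remaining set $U_i$. Then $\sum_i\pi(T_i)\le\sum_i|U_i|+2n$. Lemma 3.3 gives $2n\le4\lambda(\mathcal G)$, so it suffices to prove

$$\sum_i|U_i|\le8\lambda(\mathcal G).\tag{3}$$

*The scheme.* Let $q\ge2n$ be even. Keys lie in $Q=\{0,\dots,q-1\}$, and we put $\chi(x)=(-1)^x$. Choose $\mathbf J$ uniformly in $\{1,\dots,B\}$. We describe the remaining variables given $\mathbf J=i$, writing $T=T_i$ and $U=U_i$.

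For $(k,c)\in Q^V\times\{\pm1\}^U$, $W\subseteq V$ and $X\subseteq U$, put

$$\sigma_W=q^{|W|}\,\mathbb 1[k_w=0\text{ for all }w\in W],\qquad P_X=\prod_{u\in X}(1+c_u).$$

Both functions are nonnegative and have mean 1 under the uniform measure, whose expectation we denote by $\mathbb E_0$. Write $U_{\preceq v}=U\cap A_v$ and $U_{\prec v}=U_{\preceq v}\setminus\{v\}$. Define

$$g=\sigma_T\,(P_U-1)-\sum_{u\in U}\sigma_{T\cap F_u}\,c_u\,P_{U_{\prec u}}.\tag{4}$$

The summand indexed by $u$ contains $c_u$ exactly once, as a factor. Consequently $g$ averages to zero over $c$ for each fixed $k$.

Choose $\eta>0$ so small that $1+\eta g\ge0$ for every $i$. Sample $(\mathbf K,\mathbf c)$ with density $1+\eta g$ relative to the uniform measure. The keys are then independent and uniform. Set $\mathbf b_u=\mathbf c_u\chi(\mathbf K_u)$ for $u\in U$, and apply Lemma 3.2.

*The KI-advantage.* Fix $v$ and condition on $\mathbf J=i$. Given the keys on $F_v\cup\{v\}$, the signs $b_u$ and $c_u$ with $u\in U_{\preceq v}$ determine each other. So the density of $(\mathbf K_v,\mathbf Y_v)$ is $1+\eta h$, where $h$ is the average of $g$ over $k_{C_v}$ and over the $c_u$ with $u\not\preceq v$.

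This averaging removes each summand of (4) with $u\not\preceq v$. It leaves the other summands unchanged, because $u\preceq v$ implies $F_u\subseteq F_v$ and $U_{\prec u}\subseteq U_{\preceq v}$. Thus

$$h=\sigma_{T\setminus C_v}\,(P_{U_{\preceq v}}-1)-\sum_{u\in U_{\preceq v}}\sigma_{T\cap F_u}\,c_u\,P_{U_{\prec u}}.\tag{5}$$

Regard $h$ as a function of the keys and the $b_u$, through $c_u=b_u\chi(k_u)$. The variable $k_v$ can enter only through $\sigma_{T\setminus C_v}$, if $v\in T$, or through $c_v$, if $v\in U$. Since $T\cap U=\emptyset$, there are three cases.

1. If $v\notin T\cup U$, then $h$ does not depend on $k_v$.
2. If $v\in U$, then $T\setminus C_v=T\cap F_v$. The part of the first term of (5) containing $c_v$ is $\sigma_{T\cap F_v}c_vP_{U_{\prec v}}$, which cancels the summand $u=v$. No other summand contains $c_v$, so again $h$ does not depend on $k_v$.
3. If $v\in T$, only the first term of (5) depends on $k_v$. Its mean absolute value is at most 2.

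Let $\bar h$ be the average of $h$ over $k_v$, with the other keys and the $b_u$ fixed. The density of $(\mathbf R_v,\mathbf Y_v)$ is $1+\eta\bar h$, so the conditional distance is $\frac\eta2\mathbb E_0|h-\bar h|$. It is zero in the first two cases and at most $2\eta$ in the third. Since $v$ lies in at most one $T_i$, Lemma A.2 gives

$$\varepsilon(\Sigma)\le2\eta/B.\tag{6}$$

*The attack.* The adversary corrupts $z$, learns $\mathbf J=i$, and reveals the keys of $T=T_i$. For $u\in U=U_i$, let $E_u$ be the event

$$\{w\in T:\mathbf K_w\ne0\}=T\cap\bar C_u.$$

These events are disjoint, because the traces are distinct. If none occurs, the adversary outputs 0. If $E_u$ occurs, it corrupts the rest of $F_u$, computes $\mathbf b_u$ and tests $u$. On receiving $y$, it outputs 1 exactly when $\mathbf b_u\chi(y)=-1$. The queries are legal because $u\notin T\cup\{z\}$.

On $E_u$, the real output is $(1-\mathbf c_u)/2$ and the ideal output is a uniform bit. Given $\mathbf J=i$, this event therefore contributes

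$$-\tfrac12\,\mathbb E[\mathbb 1_{E_u}\mathbf c_u]=-\tfrac\eta2\,\mathbb E_0[\mathbb 1_{E_u}c_u\,g]$$

to the difference between the two experiments.

The average of $c_ug$ over $c$ is $\sigma_T-\sigma_{T\cap F_u}$. Indeed, a summand of (4) with index $w\ne u$ still contains $c_w$ exactly once after multiplication by $c_u$, and so averages to zero. On $E_u$ we have $\sigma_T=0$, since the trace is nonempty. The contribution is thus

$$\frac\eta2\,\mathbb E_0[\mathbb 1_{E_u}\sigma_{T\cap F_u}]=\frac\eta2\Big(1-\frac1q\Big)^{|T\cap\bar C_u|}\ge\frac\eta4.$$

Hence $\delta(\Sigma)\ge\frac{\eta}{4B}\sum_i|U_i|$. Together with (6), this proves (3). ∎

It remains to find disjoint sets with many traces.

**Lemma 3.4.** *There are pairwise disjoint sets $T_1,\dots,T_B\subseteq V$ such that*

$$\sum_i\pi(T_i)\ge\frac{\tau(\mathcal G)}{16\ln^2(n+1)}.$$

*Proof.* Put $L=\ln(n+1)$. Fix a minimum spanning tree, and let $m_r$ be its number of edges of length at least $r$. Then $\tau(\mathcal G)=\sum_{r=1}^nm_r$. Choose $r$ maximizing $rm_r$, and write $m=m_r$. Since $\sum_{j\le n}1/j\le2L$, we have $rm\ge\tau(\mathcal G)/(2L)$. It suffices to achieve $\sum_i\pi(T_i)\ge rm/(8L)$.

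If $r<2L$, the single set $V$ works, because $\pi(V)=n\ge m$.

Otherwise, delete the $m$ edges of length at least $r$. Sets in different components are at distance at least $r$, since a closer pair could replace a deleted edge and give a lighter tree. Choose one set from each of the $m+1$ components, taking $\emptyset$ in its own component.

Let $B=\lfloor r/(2L)\rfloor\ge r/(4L)$. Place each class independently in a uniformly chosen one of $T_1,\dots,T_B$. A given $T_i$ misses the symmetric difference of two chosen sets with probability at most $e^{-r/B}\le(n+1)^{-2}$. By a union bound, with probability at least $1/2$ all chosen sets have different intersections with $T_i$. In that case $\pi(T_i)\ge m$. The expectation of $\sum_i\pi(T_i)$ is therefore at least $Bm/2\ge rm/(8L)$. ∎

These results combine to give the main theorem.

**Theorem 3.3.** *For every access graph $\mathcal G$ with $n\ge2$ classes,*

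$$\frac{\tau(\mathcal G)}{192\ln^2(n+1)}\ \le\ \lambda(\mathcal G)\ \le\ 2a(\mathcal G)\ \le\ 4\lceil\log_2(n+1)\rceil\,\tau(\mathcal G).$$

*Proof.* Theorem 3.2 and Lemma 3.4 give the first inequality. Theorem 3.1 and Lemma 3.1 give the other two. ∎

For several common hierarchies the logarithms can be removed. We call $\mathcal G$ a *forest* if every class has at most one parent. The *width* of $\mathcal G$ is the largest size of an antichain. Its *dimension* is the least number of linear orders whose intersection is $\preceq$.

**Corollary 3.1.** *If $\mathcal G$ is a forest, then $n-1\le\lambda(\mathcal G)\le2n$. If $\mathcal G$ has width $w$, then $n-1\le\lambda(\mathcal G)\le2wn$.*

*Proof.* The lower bounds are Lemma 3.3. In a forest, $C_u$ is either empty or equal to $\bar C_p$ for the parent $p$ of $u$. The sets $\emptyset$ and $\bar C_u$ thus form a hybrid tree with $n$ edges.

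By Dilworth's theorem [10], a poset of width $w$ is a union of $w$ chains. The sets $\bar C_u$ along one chain are nested, so one path of at most $n$ edges from $\emptyset$ visits them all. Hence $a(\mathcal G)\le wn$. Theorem 3.1 applies in both cases. ∎

**Corollary 3.2.** *Let $d\ge2$. If $\mathcal G$ has dimension at most $d$, then $\lambda(\mathcal G)\le16d\,n^{2-1/d}$. For the coordinatewise order on $\{1,\dots,2m\}^d$, which has dimension at most $d$,*

$$\lambda(\mathcal G)\ge\frac{n^{2-1/d}}{6\cdot4^d}.$$

*Proof.* Let $x(u)\in\{1,\dots,n\}^d$ list the ranks of $u$ in the $d$ linear orders. Let $y^j(u)$ be obtained by rounding each rank up to a multiple of $2^j$. To a vector $y$ attach the upper set $\{v:x(v)\ge y\text{ coordinatewise}\}$.

At level $j=0$ these sets are the $\bar C_u$. At the first level with $2^j>n$ there is a single vector, and its set is empty. The vector $y^j(u)$ determines $y^{j+1}(u)$, and its set contains that of $y^{j+1}(u)$ with at most $d2^j$ further elements. Joining consecutive levels as in Example 3.1 gives

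$$a(\mathcal G)\le\sum_{j\ge0:\,2^j\le n}d\,2^j\min\{n,(2n/2^j)^d\}.$$

Put $s=2n^{1-1/d}$. The terms with $2^j\le s$ sum to at most $2dns$. Each remaining term is at most $dns\,(s/2^j)^{d-1}$, so these also sum to at most $2dns$. Theorem 3.1 gives the upper bound.

For the lower bound, take the $m^{d-1}$ points $p\in\{m+1,\dots,2m\}^d$ whose coordinate sum is divisible by $m$. Let $T_p$ consist of the points obtained by replacing one coordinate of $p$ with a value in $\{1,\dots,m\}$. Such a point shows which coordinate was replaced, and the congruence then recovers $p$. So the sets $T_p$ are disjoint.

For $u\in\{1,\dots,m\}^d$, the trace $T_p\cap\bar C_u$ contains exactly $m-u_i+1$ points whose $i$th coordinate was replaced. Hence $\pi(T_p)\ge m^d$. Theorem 3.2 gives $\lambda(\mathcal G)\ge m^{2d-1}/12$, which is the stated bound because $n=(2m)^d$. ∎

## 4 A Separation with Constant Advantage

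The parameter $\eta$ in Theorem 3.2 may have to be very small. We now show that, on a suitable hierarchy with two levels, a nearly quadratic loss occurs in an attack with constant advantage.

**Theorem 4.1.** *For every $n\ge256$ there are an access graph with $n$ classes and a scheme $\Sigma$ for it, with keys of at most $\log_2n$ bits, such that*

$$\varepsilon(\Sigma)\le\frac{128\log_2n}{n^2}\qquad\text{and}\qquad\delta(\Sigma)\ge\frac16.$$

*Proof.* Let $t$ be the largest integer such that $N=\binom{2t}t\le n/2$. Then $N>n/8$ and $4\le t\le\log_2n$. Put $B=\lfloor n/(8t)\rfloor\ge n/(16t)$.

The hierarchy has top classes $(i,j)$ for $1\le i\le B$ and $1\le j\le2t$; those with first coordinate $i$ form *block* $i$. It has a bottom class for each $t$-subset $Z$ of $\{1,\dots,2t\}$, with $Z\prec(i,j)$ exactly when $j\notin Z$. This uses at most $3n/4$ classes. The remaining classes are isolated, and $z$ is one of them.

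*The scheme.* Let $q$ be the power of two with $N\le q<2N$, and put $\eta=1/(q+1)$. Keys lie in $\mathbb F_q$. Fix distinct $\alpha_1,\dots,\alpha_{2t}\in\mathbb F_q$ and a balanced map $\chi:\mathbb F_q\to\{\pm1\}$.

Choose a block $\mathbf J$ uniformly. All keys outside it are independent and uniform. Let $E_Z$ be the event that the $t$ points $(\alpha_j,\mathbf K_{(\mathbf J,j)})$, $j\in Z$, lie on a polynomial of degree at most $t-2$. Generate the keys of block $\mathbf J$ and signs $\mathbf c_Z$ in one of two modes.

- *Planted mode, with probability $\eta$.* The keys are the values at the $\alpha_j$ of a uniform polynomial of degree at most $t-2$. Every $\mathbf c_Z$ is $+1$.
- *Free mode, with probability $1-\eta$.* The keys are independent and uniform. If $E_Z$ holds, then $\mathbf c_Z=-1$. Otherwise $\mathbf c_Z$ is a fresh uniform sign.

Each key is uniform in both modes. Put $\mathbf b_Z=\mathbf c_Z\chi(\mathbf K_Z)$ and apply Lemma 3.2.

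*The KI-advantage.* For an isolated class $v$, the key $\mathbf K_v$ is independent of $\mathbf Y_v$, so $\varepsilon_v=0$.

For a top class $v=(i,j)$, the tuple $\mathbf Y_v$ includes $\mathbf b_Z$ only when $j\notin Z$, and then $E_Z$ does not involve $\mathbf K_v$. So, given $\mathbf J$ and the mode, $\mathbf K_v$ is uniform and independent of $\mathbf Y_v$ unless $\mathbf J=i$ and the mode is planted. Lemma A.2 gives

$$\varepsilon_v\le\frac\eta B\le\frac8n\cdot\frac{16t}n\le\frac{128\log_2n}{n^2}.$$

For a bottom class $Z$, the only keys of block $\mathbf J$ in $\mathbf Y_Z$ are those with $j\in Z$. Condition on $\mathbf J$, and let $x\in\mathbb F_q^t$ be a value of these keys. If $x$ violates $E_Z$, the mode is free and $\mathbf c_Z$ is uniform. If $x$ satisfies $E_Z$, the joint probabilities of $x$ with the planted and the free mode are

$$\eta\,q^{-(t-1)}\qquad\text{and}\qquad(1-\eta)\,q^{-t}.$$

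These are equal, so $\mathbf c_Z$ is again uniform. The keys outside the block are independent of the block's keys and of $\mathbf c_Z$. Hence $\mathbf c_Z$, and with it $\mathbf b_Z$, is uniform and independent of $(\mathbf J,\mathbf K_{F_Z},\mathbf K_Z)$. Since $\mathbf K_Z$ is independent of $(\mathbf J,\mathbf K_{F_Z})$, we get $\varepsilon_Z=0$.

*The attack.* The adversary corrupts $z$ and reveals the keys of block $\mathbf J$. If no $E_Z$ holds, it outputs 0. Otherwise it takes the first such $Z$, corrupts the rest of $F_Z$, and tests $Z$. On receiving $y$, it outputs 1 exactly when $\mathbf b_Z\chi(y)=-1$.

Let $p$ be the probability of $\bigcup_ZE_Z$ in the free mode. When a test is made, the real output is 1 in the free mode and 0 in the planted mode, while the ideal output is uniform. The advantage is thus at least $((1-\eta)p-\eta)/2$.

By Lagrange interpolation, $E_Z$ is the vanishing of the linear form

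$$\sum_{j\in Z}\mathbf K_{(\mathbf J,j)}\prod_{l\in Z\setminus\{j\}}(\alpha_j-\alpha_l)^{-1},$$

whose support is exactly $Z$. No two of these forms are proportional. In the free mode the events $E_Z$ are therefore pairwise independent, each of probability $1/q$. Since $1/2<N/q\le1$, the Bonferroni inequality gives

$$p\ge\frac Nq-\frac{N^2}{2q^2}\ge\frac38.$$

Finally, $q\ge32$ gives $\eta\le1/33$. The advantage is at least $\frac12\big(\frac{32}{33}\cdot\frac38-\frac1{33}\big)=\frac16$. ∎

**Remark 4.1.** The attack needs both an adaptive target and key reveals. For a fixed target, the sum (2) involves a single path, so the advantage is at most $2n\varepsilon(\Sigma)$. Without reveals, $\varphi_u$ is a $\{0,1\}$-valued function of $(s_{F_u},k_u)$, so the advantage is at most $\sum_u\varepsilon_u$. For the scheme above, both bounds are $O(\log n/n)$.

## 5 Conclusions

The equivalence of [6] extends to imperfect secrecy and adaptive single-test adversaries, at a cost that depends on the hierarchy. We determined this cost up to logarithmic factors for every hierarchy. We determined it up to constant factors for forests, for bounded width, and for the worst case in each fixed dimension.

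Some gaps remain. For $n\ge256$, the largest loss over all hierarchies lies between $n^2/(768\log_2n)$ and $n(n+1)$, and we do not know its exact order. We have also not determined the largest SKI-advantage on a given hierarchy for a prescribed value of $\varepsilon$, which may be smaller than $\lambda(\mathcal G)\varepsilon$.

## Appendix

The *statistical distance* between two random variables is

$$\Delta(\mathbf X,\mathbf X')=\frac12\sum_x\big|\Pr[\mathbf X=x]-\Pr[\mathbf X'=x]\big|.$$

The following standard facts are consequences of the triangle inequality.

**Lemma A.1.** *Applying the same randomized map to $\mathbf X$ and $\mathbf X'$ does not increase their distance. If $f$ takes values in $[-1,1]$, then $|\mathbb Ef(\mathbf X)-\mathbb Ef(\mathbf X')|\le2\Delta(\mathbf X,\mathbf X')$.*

**Lemma A.2.** *If $\mathbf X$, $\mathbf X'$ and $\mathbf I$ are jointly distributed, then*

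$$\Delta(\mathbf X,\mathbf X')\le\sum_i\Pr[\mathbf I=i]\;\Delta\big((\mathbf X\mid\mathbf I=i),(\mathbf X'\mid\mathbf I=i)\big).$$
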